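# Monotone Homogeneous Networks Can Simulate Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for monotone optimisation project onto the feasible set by bisection along a ray. Homogeneous–Monotone Radial Inverse (HM-RI) networks replace this loop with one forward pass through a model that is monotone and positively homogeneous by construction. Bisection reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ feasibility tests, whereas the known HM-RI construction needs a number of units polynomial in $1/\varepsilon$. We ask whether this exponential gap is the price of the structure, since such networks cannot subtract, branch or amplify a signal. We show that in fixed dimension $n$ it is not. If feasibility can be tested by a Boolean circuit of size $s$, the radial inverse has an $\varepsilon$-accurate monotone homogeneous network with $s\,(\log(1/\varepsilon))^{O(n)}$ gates. The constraint need not be convex, continuous or strictly increasing, and the network uses only minima, maxima and positive scalings. For polyblocks on a geometric grid the network can be made exact, even when there are exponentially many vertices. A converse shows that the size is optimal for every constraint up to polylogarithmic factors, and a lower bound shows that the dependence on $n$ cannot be polynomial.

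## 1 Introduction

Global methods for monotone optimisation, such as Polyblock Outer Approximation (POA) (Tuy, 2000), repeatedly rescale a point until it meets the boundary of a constraint set. The scale factor is normally found by bisection. Rashwan et al. (2026) call this factor the *radial inverse* and learn it with HM-RI networks, built from bias-free min–max layers with non-negative weights. Every such network is the radial inverse of some monotone constraint, so the solver remains valid however the network is trained.

Removing bisection saves work only if the radial inverse of a cheap constraint has a small network, and existing theory does not guarantee this. The universal approximation theorem of Rashwan et al. uses one feature per grid point, of order $\varepsilon^{-n}$ features for a Lipschitz target. Earlier results for monotone networks are either qualitative (Sill, 1997; Igel, 2024) or have a similar cost (Mikulincer and Reichman, 2022). Bisection uses logarithmically many evaluations of the constraint.

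For unconstrained networks, such gaps are closed by emulating an algorithm (Yarotsky, 2017; Kratsios et al., 2026). That approach does not apply directly here. An HM-RI network cannot negate a value or compare it with a constant. Moreover, a relative change of $\varepsilon$ in its input changes every hidden value by a relative amount of at most $\varepsilon$. It therefore cannot extract the digits of its input, or turn a close comparison into a large bisection step.

The closest earlier result is due to Hrubeš and Pudlák (2018). They replace the $k$-ary gates of a monotone real circuit on $N$ Boolean inputs by binary gates, at the cost of a factor $O(N^{k-2})$. A similar overhead appears in local monotonicity reconstruction (Saks and Seshadhri, 2010). The binary gates of Hrubeš and Pudlák are arbitrary monotone functions, which may amplify and may store exponentially large tables. Our gates can do neither.

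Our construction rests on two observations. First, if the target increases at a uniform rate in every coordinate, distant boundary points do not interfere with each other. One copy of a Boolean circuit can then be run at exponentially many of them at once. This is a geometric form of the principle that monotonicity costs little on an antichain (Berkowitz, 1982; Rosenbloom, 1997). Second, every radial inverse is close to a composition of polylogarithmically many uniformly increasing functions, each of which can be evaluated by a single bisection.

### 1.1 Contributions

- We show that monotone homogeneous networks simulate bisection on any monotone constraint with polylogarithmic overhead in fixed dimension (Proposition 1).
- We show that they compute *exact* projections onto succinctly described polyblocks with exponentially many vertices (Proposition 2).
- We show that one threshold-dependent input lets a single network serve all constraint levels, at the cost of one further logarithmic factor (Proposition 5).
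- We prove a converse, so that in fixed dimension network size and Boolean circuit size agree up to polylogarithmic factors (Proposition 6). We also adapt a known argument to show that the equivalence fails when the dimension grows (Proposition 7).

## 2 Preliminaries

### 2.1 Radial inverses and networks

**Notation.** Throughout, $n\ge2$ and vectors are ordered coordinatewise. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $\operatorname{osc}(t):=\max_i t_i-\min_i t_i$. Exponentials, logarithms and roundings act coordinatewise. Constants in $O_n(\cdot)$ depend only on $n$.

**Radial inverse.** For an increasing constraint $g$ on $\mathbb R^n_+$, the radial inverse is
$$\rho_g(x,y):=\inf\{r>0: g(x/r)\le y\}.$$
It is increasing and positively homogeneous in $x$, and decreasing in $y$. POA projects $x$ to $x/\rho_g(x,y)$. Except in Section 4.3, the level $y$ is fixed, as it is during a solve, and we write $\rho(x)$.

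We fix an integer $R\ge1$ with $|\log\rho(\mathbf 1)|\le R$, and measure relative error on the cone
$$\mathcal X_R:=\{x>0:\operatorname{osc}(\log x)\le R\}.$$
For example, $\mathcal X_3$ contains the box $[0.1,1]^n$ used by Rashwan et al.

**Networks.** A *network* is a directed acyclic graph with inputs $x_1,\dots,x_n$ and gates
$$u\mapsto cu\quad(c>0),\qquad (u,v)\mapsto(u^p+v^p)^{1/p}\quad(1\le|p|\le\infty).$$
These include sums, maxima and minima. The *size* is the number of gates. A network is *sum-free* if all its binary gates are maxima or minima.

At a fixed level, an HM-RI model with $W$ non-zero weights is a network of size $O(W)$. Conversely, a sum-free network of size $W$ is a stack of $W$ bias-free monotone min–max layers, each applying one gate and copying the earlier values. Without skip connections, this copying raises the number of non-zero weights to $O(W(W+n))$.

HM-RI models smooth each extremum by a power mean of sharpness $p$. For two arguments this costs a factor of at most $2^{1/p}$, so any $p\ge W/\varepsilon$ changes the logarithm of the output by at most $\varepsilon$.

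**Logarithmic coordinates.** The function $f(t):=\log\rho(e^t)$ is increasing and satisfies $f(t+c\mathbf 1)=f(t)+c$. Such functions $\mathbb R^n\to\mathbb R$ are called *topical* (Gunawardena and Keane, 1995). They obey
$$\min_i d_i\le f(t+d)-f(t)\le\max_i d_i.\tag{2.1}$$
In these coordinates every gate is topical. A sum-free network becomes a circuit of minima, maxima and shifts $u\mapsto u+c$, which we call a *min–max circuit*.

Suppose each gate of a circuit is replaced by a topical function that is within $\eta$ of it at the original gate inputs. By (2.1), the output then moves by at most $\eta$ times the depth.

### 2.2 Feasibility tests

Let $L\ge1$ be an integer with $R\le2^L$. An *$L$-bit test* for $\rho$, or for $f$, is a Boolean circuit with binary AND and OR gates and NOT gates. It receives a point $t\in2^{-L}\mathbb Z^n$ in binary, with $\operatorname{osc}(t)\le R$ and $\|t\|_\infty\le2R$. It must
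$$\text{accept if } f(t)<-2^{-L},\qquad\text{and reject if } f(t)>2^{-L}.$$
Near the boundary it may answer arbitrarily.

This is the access that bisection uses. For instance, one may check whether $g(\tilde x)\le y$ at any $\tilde x$ with $\|\log\tilde x-t\|_\infty\le2^{-L}$.

## 3 Replacing bisection by a forward pass

### 3.1 Approximating radial inverses

Our main result converts any test into a network.

**Proposition 1 (Simulation of bisection).** *Let $\rho$ be increasing and positively homogeneous on the open orthant, with $|\log\rho(\mathbf 1)|\le R\le2^L$. Suppose $\rho$ has an $L$-bit test of size $s$. Then there is a sum-free network $\phi$ of size*
$$O_n\big((s+L^2)\,L^{n+2}\big)$$
*such that*
$$|\log\phi(x)-\log\rho(x)|\le10^3nL\,2^{-L}\qquad\text{for all }x\in\mathcal X_R.$$
*The logarithm of every weight is a multiple of $2^{-L}$.*

Relative accuracy $\varepsilon\le1/2$ therefore needs only $L=O_n(\log(R/\varepsilon))$. Fix $n$ and $R$, and consider any monotone constraint for which feasibility of a rational point is decidable in polynomial time. Its radial inverse has HM-RI approximations of size polylogarithmic in $1/\varepsilon$. Examples include polynomial constraints, their quantised versions, and monotone ReLU or min–max surrogates of any depth, all with rational parameters.

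The test may also be an unconstrained network that approximates $\rho$, evaluated in finite precision. In fixed dimension, monotonicity and homogeneity can therefore be imposed on such a network with polynomial overhead in its description length and in $L$.

A single hard min–max layer cannot achieve this. On the segment $\{(1,r):1\le r\le2\}$, a linear function is within $\varepsilon$ of $\|x\|_2$ only on a set of length $O(\sqrt\varepsilon)$. One layer thus needs $\Omega(\varepsilon^{-1/2})$ units even for the unit disc.

### 3.2 Exact projections onto polyblocks

A *polyblock* is a finite union of boxes $[0,v]$. Its radial inverse is $\min_v\max_i x_i/v_i$, a formula with one term per vertex. On a geometric grid, the list of vertices can be replaced by a circuit that recognises them, with no loss of accuracy.

**Proposition 2 (Exact representation).** *Let $q>1$ and $N\ge1$. Let $V\subseteq\{0,\dots,2^N-1\}^n$ be non-empty and downward closed, with membership decided by a Boolean circuit of size $s$. Then*
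$$\rho(x)=\min_{v\in V}\ \max_{i}\ q^{-v_i}x_i$$
*is computed exactly on all of $\mathbb R^n_+$ by a sum-free network of size $O_n((s+N^2)N^{n+3})$, whose weights are integer powers of $q$.*

Such a polyblock can have of order $2^{(n-1)N}$ undominated vertices while $s$ is polynomial in $N$. The proposition says that it can still be built from the $n$ half-spaces $\{x_i\le1\}$ by polynomially many unions, intersections and dilations.

## 4 Constructing the networks

We describe the two components of the construction and then extend it to varying levels. All proofs are in Appendix A.

### 4.1 Uniformly increasing functions

A topical function $G$ has *slope* $\kappa\in(0,1]$ if
$$G(u+re_j)\ge G(u)+\kappa r\qquad\text{for all }u,\ j\text{ and }r\ge0.$$
For $B>0$ and $k\ge0$, define
$$\delta_k:=2^{1-k}B,\qquad Z_k:=\{0,\dots,2^k-1\}^{n-1},\qquad b_k(z):=(\delta_kz-B\mathbf 1,\,0)\in\mathbb R^n.$$

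**Proposition 3 (Functions with a slope).** *Let $G$ be topical with slope $\kappa$, and let $m\ge1$. Suppose that for each $k\le m$, a Boolean circuit of size at most $T$ maps $z\in Z_k$ to an integer $h_k(z)$ satisfying*
$$|\delta_kh_k(z)-G(b_k(z))|\le\delta_k.$$
*Then there is a min–max circuit $\Phi$ of size $O_n(\kappa^{1-n}m(T+m))$, with shifts in $\delta_m\mathbb Z$, such that $|\Phi(u)-G(u)|\le2\delta_m$ whenever $\operatorname{osc}(u)\le B$.*

The proof places one orthant near the boundary $\{G=0\}$ for each grid point. It colours the grid so that orthants of one colour overlap only deep inside the feasible set. Near the boundary, union and intersection then act as OR and AND on all orthants of that colour at once. The Boolean circuit, run in this way, positions the orthants of the next finer grid. No amplification is needed, because each refinement moves them by only $O(\delta_k)$.

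### 4.2 From general functions to uniformly increasing ones

A general radial inverse has no positive slope, and the boundary of a polyblock consists entirely of flat pieces. Averaging $f$ with a linear function, with weight $\varepsilon$ on the latter, gives a slope of order $\varepsilon$. Proposition 3 would then cost $\varepsilon^{1-n}$ gates.

We instead approach $f$ gradually. For a vector $a>0$, put $|a|:=\sum_ia_i$ and
$$F_a(t):=\frac{f(t)+a^\top t}{1+|a|},\qquad a^j:=\theta a+a_je_j,\qquad\theta:=1-\frac1{2n}.\tag{4.1}$$
The function $F_a$ is close to $f$ when $|a|$ is small, and close to a weighted average when $|a|$ is large.

**Proposition 4 (A recurrence with constant slope).** *For every topical $f$ and every $a>0$, there is a topical function $G_a$ with slope $1/(4n)$ such that*
$$F_a=G_a(F_{a^1},\dots,F_{a^n}).$$
*The value $G_a(u)$ is the unique root $w$ of $f(c_a(u,w))=0$, where $c_a$ is the linear map in (A.3). The left-hand side decreases in $w$ at rate at least $1$.*

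The slope does not depend on $f$ or $a$, and $G_a$ can be evaluated by bisection with the original test. Each step $a\mapsto a^j$ multiplies $\prod_ia_i$ by a constant greater than one, so the recursion reaches weighted averages after $O(nL)$ steps. The $n$ steps commute, so it visits only $O_n(L^n)$ distinct functions. Applying Proposition 3 to each of them gives Proposition 1.

### 4.3 Varying the constraint level

HM-RI models let the level $y$ scale their output features. If it instead scales one additional input, a single small network serves all levels.

**Proposition 5 (All levels at once).** *Let $R\le2^{L-1}$ and $|\log\rho_g(\mathbf 1,y)|\le R$ for $y\in[0,1]$. Suppose one circuit of size $s$, given $y\in2^{-L}\mathbb Z\cap[0,1]$ as an extra input, is an $L$-bit test for $\rho_g(\cdot,y)$. Then there is a sum-free network $\psi$ of size $O_n((s+L^2)L^{n+3})$ such that*
$$\phi(x,y):=\psi\big(x,\ \exp(-2^{L-1}y)\,x_1\big)$$
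*satisfies*
$$e^{-\varepsilon}\rho_g(x,y_+)\le\phi(x,y)\le e^{\varepsilon}\rho_g(x,y_-)\qquad\text{for }x\in\mathcal X_R,\ y\in[0,1].$$
*Here $\varepsilon=10^3(n+1)L2^{-L}$, and $y_\pm$ is $y\pm5R2^{-L}$ truncated to $[0,1]$.*

For any positive weights, this model is increasing and homogeneous in $x$, and decreasing and continuous in $y$. It therefore meets the conditions by which Rashwan et al. characterise radial inverses. Some tolerance in $y$ is unavoidable, since $\rho_g$ can jump when $g$ is piecewise constant.

## 5 Limits of the simulation

**Optimality in fixed dimension.** Because networks cannot amplify, their real weights can be rounded and their forward pass turned back into a test.

**Proposition 6 (Converse).** *Let $|\log\rho(\mathbf 1)|\le R\le2^L$. If a network of size $W$ satisfies $|\log\phi-\log\rho|\le2^{-L-1}$ on $\mathcal X_R$, then $\rho$ has an $L$-bit test of size $(W+n)\,(L+\log(W+2))^{O(1)}$.*

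Propositions 1 and 6 together characterise the size needed for each individual constraint. It equals the circuit complexity of testing feasibility, up to polylogarithmic factors in size and accuracy.

**Growing dimension.** The constant in Proposition 1 cannot be polynomial in $n$. The argument adapts the reduction to monotone Boolean circuits that Mikulincer and Reichman (2022) use for threshold networks.

**Proposition 7 (Dependence on dimension).** *Let $n=\nu^2$, $y=1$, and $g(x)=\max_\sigma\min_ix_{i\sigma(i)}$, where $\sigma$ ranges over the permutations of $\{1,\dots,\nu\}$. Then $\rho$ has $L$-bit tests of size $(nL)^{O(1)}$. However, every network with $|\log\phi-\log\rho|\le1/8$ on $\mathcal X_1$ has size at least $2^{n^{1/6-o(1)}}$.*

## 6 Conclusion

In fixed dimension, a forward pass through a monotone homogeneous network can replace bisection on any monotone constraint with polylogarithmic overhead. The size required is determined by the cost of testing feasibility, whatever the smoothness of the boundary or the number of its vertices.

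These results concern representation. The networks are deep, their constants are large, and their smoothed versions use a high sharpness. We do not show that training finds them. We also leave open whether the exponent of $L$ in Proposition 1 must grow with $n$.

## A Proofs

We prove Propositions 3 and 4 first, and then Propositions 1, 2 and 5–7.

### A.1 Proof for uniformly increasing functions

**Proof of Proposition 3.** Identify a node $\Phi$ of a min–max circuit with the set $\{\Phi\le0\}$. The inputs are the half-spaces $\{u_i\le0\}$, and the gates are union, intersection and translation along $\mathbf 1$. We also allow the empty set, which is removed at the end by simplification. Let $O(v):=\{u:u\le v\}$.

Write $X\sim_HX'$ if $X$ and $X'$ have the same intersection with $\{G>-H\}$. This relation is preserved by unions and intersections. It also implies $X+c\mathbf 1\sim_{H-c}X'+c\mathbf 1$.

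*(Anchors and colours.)* Define the anchors
$$v_k(z):=b_k(z)-\delta_kh_k(z)\mathbf 1,\qquad\text{so that}\quad|G(v_k(z))|\le\delta_k.$$
For $Y\subseteq Z_k$ and $d\in\mathbb R^n$, put
$$P_k(Y,d):=\bigcup_{z\in Y}O\big(v_k(z)+\delta_kd\big).$$
Let $\Lambda:=\lceil34/\kappa\rceil$. The *colour* of $z$ is its residue modulo $\Lambda$, and $Z_k^\gamma$ denotes the class of colour $\gamma$.

Let $v,v'$ be the anchors of distinct points of $Z_k^\gamma$. Then $\operatorname{osc}(v-v')\ge\Lambda\delta_k$. After exchanging $v$ and $v'$ if necessary, $v'_j\le v_j-\Lambda\delta_k/2$ for some $j$. Every point of $O(v+8\delta_k\mathbf 1)\cap O(v'+8\delta_k\mathbf 1)$ therefore satisfies
$$G\le G(v)+8\delta_k-\kappa\Lambda\delta_k/2\le-8\delta_k.$$
It follows that, for $Y,Y'\subseteq Z_k^\gamma$ and $d,d'\le8\cdot\mathbf 1$,
$$P_k(Y,d)\cap P_k(Y',d')\ \sim_{8\delta_k}\ P_k\big(Y\cap Y',\min(d,d')\big).\tag{A.1}$$

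*(The invariant.)* Put $\omega_0:=4\cdot\mathbf 1$ and $\omega_i:=4(\mathbf 1-e_i)$ for $1\le i\le n$. A *digit set* is a subset of a colour class obtained by fixing one binary digit of $z$. At stage $k$, for every colour $\gamma$, the circuit contains sets equivalent under $\sim_{8\delta_k}$ to

- $P_k(Z_k^\gamma,\omega_i)$ for $0\le i\le n$, and
- $P_k(Y,\omega_0)$ for every digit set $Y\subseteq Z_k^\gamma$.

At stage $0$ these are single orthants or empty, and cost $O_n(1)$ gates.

*(Running a Boolean circuit.)* Suppose $Y\subseteq Z_k^\gamma$ is selected by a Boolean circuit in the digits of $z$. Push all negations to the inputs, which at most doubles the size. Replace literals by the corresponding digit sets of the invariant, OR by union, and AND by intersection. By (A.1), this produces $P_k(Y,\omega_0)$ up to $\sim_{8\delta_k}$.

Now let $d\le\omega_0$ and $\operatorname{osc}(d)\le4$. For each $i\ge1$, translate the set representing $P_k(Z_k^\gamma,\omega_i)$ by $\delta_kd_i\mathbf 1$. Since $d_i\le4$, this gives $P_k(Z_k^\gamma,\omega_i+d_i\mathbf 1)$ up to $\sim_{4\delta_k}$, with offset at most $8\cdot\mathbf 1$. Moreover,
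$$\min(\omega_0,\ \omega_1+d_1\mathbf 1,\ \dots,\ \omega_n+d_n\mathbf 1)=d.$$
Intersecting and applying (A.1) thus produces $P_k(Y,d)$ up to $\sim_{4\delta_k}$, using $O(n)$ further gates. Since $4\delta_k=8\delta_{k+1}$, this is the equivalence required at the next stage.

*(Refinement.)* Each point of $Z_{k+1}$ is uniquely $2z+\sigma$ with $z\in Z_k$ and $\sigma\in\{0,1\}^{n-1}$. Put
$$\ell(z,\sigma):=h_{k+1}(2z+\sigma)-2h_k(z).$$
By (2.1), $G(b_{k+1}(2z+\sigma))-G(b_k(z))$ lies in $[0,\delta_{k+1}]$. Hence $\ell\in\{-3,\dots,4\}$. We have
$$v_{k+1}(2z+\sigma)+\delta_{k+1}\omega_i=v_k(z)+\delta_kd,\qquad d:=\tfrac12\big((\sigma,0)-\ell\mathbf 1+\omega_i\big),$$
and this $d$ satisfies $d\le\omega_0$ and $\operatorname{osc}(d)\le4$.

Each set $P_{k+1}(Y',\omega_i)$ required at stage $k+1$ is therefore the union, over $\gamma$, $\sigma$ and $\ell$, of the sets $P_k(Y,d)$ with
$$Y=\{z\in Z_k^\gamma:\ 2z+\sigma\in Y',\ \ell(z,\sigma)=\ell\}.$$
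The pair $(\gamma,\sigma)$ determines the colour of $2z+\sigma$. It thus contributes only $O_n(m)$ such sets, all selected by one multi-output circuit of size $O_n(T+m)$. There are $(2\Lambda)^{n-1}$ pairs and $m$ stages, which gives the stated size. All translations are multiples of $\delta_m$.

*(Output.)* Write $\delta=\delta_m$. Take the union over $\gamma$ of the sets representing $P_m(Z_m^\gamma,\omega_0)$, and translate it by $-4\delta\mathbf 1$. This gives a set $X=\{\Phi\le0\}$ with $X\sim_{8\delta}P_m(Z_m,0)$.

Every point of $X$ has $G\le\delta$. Applying this to $u-\Phi(u)\mathbf 1$ gives $G(u)\le\Phi(u)+\delta$.

For the reverse bound, let $\operatorname{osc}(u)\le B$, and translate so that $u_n=0$. Choose $z$ with $b_m(z)\le u\le b_m(z)+\delta\mathbf 1$, and set $\tau:=\delta h_m(z)+\delta$. Then $u-\tau\mathbf 1\le v_m(z)$ and $G(u-\tau\mathbf 1)\ge-2\delta$, so $u-\tau\mathbf 1\in X$. Hence $\Phi(u)\le\tau\le G(u)+2\delta$. ∎

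### A.2 Proof of the recurrence

**Proof of Proposition 4.** Put $D:=1+|a|$ and $D_j:=1+|a^j|=1+\theta|a|+a_j$. For $u\in\mathbb R^n$ and $w\in\mathbb R$, define
$$\Sigma:=\sum_jD_ju_j,\qquad\hat\tau:=(2n+1)Dw-2\Sigma,\qquad\hat t_j:=\frac{D_ju_j+\Sigma/n-2Dw}{a_j},\tag{A.2}$$
$$c_a(u,w):=\hat t-\hat\tau\mathbf 1.\tag{A.3}$$
Every coordinate of $c_a$ is increasing in $u$, and decreases in $w$ at rate at least $1$. By (2.1), $f(c_a(u,w))$ is continuous and has the same two properties. It therefore has a unique root $w=G_a(u)$, and $G_a$ is increasing.

*(Topicality.)* At $u=\mathbf 1$ and $w=1$ we have $\Sigma=n+(n+\frac12)|a|$, which gives $\hat\tau=1$ and $\hat t=\mathbf 1$. Thus $c_a(\mathbf 1,1)=0$, and linearity gives $G_a(u+r\mathbf 1)=G_a(u)+r$.

*(Slope.)* Increase $u_j$ by $r\ge0$ and $w$ by $r':=D_jr/(2nD)$. By (A.2), no $\hat t_i$ decreases and $\hat\tau$ does not increase, so $f(c_a)$ does not decrease. Hence $G_a(u+re_j)\ge G_a(u)+r'$. Since $D_j\ge\theta D\ge D/2$, we have $r'\ge r/(4n)$.

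*(The identity.)* Let $u_j=F_{a^j}(t)$ and $w=F_a(t)$. From (4.1),
$$D_ju_j=\theta Dw+\frac{f(t)}{2n}+a_jt_j.\tag{A.4}$$
Summing over $j$ and using $a^\top t=Dw-f(t)$ gives $\Sigma=(n+\frac12)Dw-\frac12f(t)$. This says that $\hat\tau=f(t)$. Substituting back into (A.4) gives $\hat t=t$. Therefore $c_a(u,w)=t-f(t)\mathbf 1$, where $f$ vanishes, and so $w=G_a(u)$. ∎

### A.3 Proof of the simulation

**Proof of Proposition 1.** We work in logarithmic coordinates and write $\eta:=2^{-L}$. By (2.1),
$$|f(t)-t_i|\le2R\qquad\text{for all }i,\text{ whenever }\operatorname{osc}(t)\le R.\tag{A.5}$$

*(Extending the test.)* Define
$$\operatorname{clip}_R(t)_i:=\max\big(t_i,\ \max_jt_j-R\big).$$
Replace $f$ by $f\circ\operatorname{clip}_R$, which is topical and agrees with $f$ when $\operatorname{osc}(t)\le R$.

The test now extends to all grid points with $O_n(L)$ digits, at an additional cost of $O_n(L)$. First clip the point. If some clipped coordinate exceeds $2R$ in absolute value, its sign is the sign of $f$ by (A.5). Otherwise run the original test.

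*(The recursion.)* For $\alpha\in\mathbb Z_{\ge0}^n$ with $|\alpha|\le56nL$, put
$$a(\alpha)_i:=4^{-L}\,\theta^{|\alpha|-\alpha_i}(1+\theta)^{\alpha_i}.$$
Then $a(\alpha)^j=a(\alpha+e_j)$. Proposition 4 computes $F_{a(0)}$ by a circuit of $O_n(L^n)$ gates $G_{a(\alpha)}$ and depth $56nL$. Its leaves are the functions $F_{a(\alpha)}$ with $|\alpha|=56nL$.

Let $\operatorname{osc}(t)\le R$. By (A.5), every $F_a(t)$ lies within $2R$ of $f(t)$. The input vector of every gate thus has oscillation at most $4R\le2^{L+2}$. At the output,
$$|F_{a(0)}(t)-f(t)|\le2Rn4^{-L}\le2n\eta.$$

Each step multiplies $\prod_ia_i$ by $\theta^{n-1}(1+\theta)\ge\frac74e^{-1/2}>e^{1/20}$. At a leaf we therefore have
$$|a|\ge\Big(\prod_ia_i\Big)^{1/n}\ge4^{-L}e^{2.8L}\ge4^L,$$
and hence
$$\Big|F_a(t)-\frac{a^\top t}{|a|}\Big|\le\frac{2R}{1+|a|}\le2\eta.$$

*(The leaves.)* We compute midpoints by folding, in the spirit of Ben-Tal and Nemirovski (2001). If $|u-v|\le4c$, the map
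$$(u,v)\mapsto\big(\max(u,v)-c,\ \min(u,v)+c\big)$$
preserves $u+v$ and leaves a difference of at most $2c$. Apply it with $c=2^{L-2},2^{L-3},\dots,\eta$. For $|u-v|\le2^L$, this computes $(u+v)/2$ within $\eta$ using $O(L)$ gates.

The average $a^\top t/|a|$ is a composition of $n-1$ two-term averages $(1-\mu)u_0+\mu u_1$. Truncate each $\mu$ to $\sum_{i=1}^{2L}\mu_i2^{-i}$ with $\mu_i\in\{0,1\}$, which costs at most $R4^{-L}\le\eta$. The truncated average is obtained from $r=u_0$ by the steps $r\leftarrow(r+u_{\mu_i})/2$ for $i=2L,\dots,1$. All exact intermediate values lie between $\min_it_i$ and $\max_it_i$. Each leaf average is thus computed within $3nL\eta$ by $O_n(L^2)$ gates.

*(The gates.)* We apply Proposition 3 to each $G_a$, with $\kappa=1/(4n)$, $B=2^{L+2}$ and $m=2L$, so that $\delta_m=8\eta$. It remains to compute the integers $h_k(z)$.

Since $c_a(0,0)=0$, Proposition 4 gives $|G_a(0)|\le|f(0)|\le R$. At $u=b_k(z)$ we therefore have $|G_a(u)|\le2^{L+3}$.

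Bisect on $[-2^{L+3},2^{L+3}]$. At a trial value $w$, round $c_a(u,w)$ down to $\eta\mathbb Z^n$ and apply the extended test. The coefficients of $c_a$ are rationals with $O_n(L)$ digits, so this costs $s+O_n(L^2)$ Boolean gates. The test accepts if $w>G_a(u)+2\eta$ and rejects if $w<G_a(u)-2\eta$. Hence $G_a(u)$ always stays within $2\eta$ of the current interval.

After $2L+2$ steps the interval has length $4\eta$, and its midpoint is within $4\eta=\delta_m/2$ of $G_a(u)$. Rounding the midpoint to the nearest multiple of $\delta_k$ gives a valid $h_k(z)$, with $T=O_n(L(s+L^2))$. Each gate is therefore approximated within $16\eta$ by a min–max circuit of size $O_n(L^2(s+L^2))$.

*(Totals.)* The size is $O_n((s+L^2)L^{n+2})$, and all shifts are multiples of $\eta$. Errors add along paths, so the total error is at most
$$2n\eta+2\eta+3nL\eta+56nL\cdot16\eta\le10^3nL\eta.\qquad∎$$

### A.4 Proof of exact representation

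**Proof of Proposition 2.** It suffices to compute
$$F(z):=\min_{v\in V}\max_i(z_i-v_i)$$
on $\mathbb R^n$ by a min–max circuit with integer shifts. Substituting $x=q^z$ then gives the network, and equality extends to $\mathbb R_+^n$ by continuity.

*(Approximation.)* Let $L$ be the least positive integer with $4000nL\,2^N\le2^L$, so that $L=O_n(N)$. Put $Q:=4000nL$ and $\lambda:=Q2^{-L}\le2^{-N}$. The function $f(t):=\lambda F(t/\lambda)$ is topical, with $|f(0)|\le1$.

Since $V$ is downward closed, $f(t)\le0$ holds exactly when $\max(\lceil t/\lambda\rceil,0)\in V$. This gives an $L$-bit test of size $s+O_n(L^2)$.

Apply Proposition 1 with $R=1$ and rescale by $\lambda$. We obtain a min–max circuit $\Phi$ with shifts in $Q^{-1}\mathbb Z$, such that $|\Phi-F|\le1/4$ when $\operatorname{osc}(z)\le2^N$. A coordinate raised by $\operatorname{clip}_{2^N}$ never attains $\max_i(z_i-v_i)$, so $F\circ\operatorname{clip}_{2^N}=F$. Composing $\Phi$ with this clipping makes the bound hold on all of $\mathbb R^n$.

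*(Integer inputs.)* Replace each node $\varphi$ of $\Phi$ by $Q$ nodes $\varphi_0,\dots,\varphi_{Q-1}$ such that
$$\varphi_r(z)=\lfloor\varphi(z)+r/Q\rfloor\qquad\text{for }z\in\mathbb Z^n.$$
For an input node, all $Q$ copies are the input itself. Minima and maxima act on each copy separately. If $\varphi=\chi+j/Q$, write $j+r=kQ+r'$ with $0\le r'<Q$, and set $\varphi_r:=\chi_{r'}+k$.

The new circuit has integer shifts and is at most $Q$ times larger. Its node $\Psi:=\Phi_{Q/2}$ rounds $\Phi$ to the nearest integer, so $\Psi=F$ on $\mathbb Z^n$.

*(Real inputs.)* Both $\Psi$ and $F$ are built from minima, maxima and integer shifts, so both commute with the floor. For all $z\in\mathbb R^n$ and $c\in\mathbb R$,
$$\lfloor\Psi(z)+c\rfloor=\Psi(\lfloor z+c\mathbf 1\rfloor)=F(\lfloor z+c\mathbf 1\rfloor)=\lfloor F(z)+c\rfloor.$$
Since $c$ is arbitrary, $\Psi(z)=F(z)$. ∎

### A.5 Proof for varying levels

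**Proof of Proposition 5.** Put $\eta:=2^{-L}$, $\lambda:=2^{L-1}$ and $f(t,y):=\log\rho_g(\exp(\operatorname{clip}_Rt),y)$. Extend the test as in Appendix A.3. Let $\hat y(\xi)$ be $-\xi/\lambda$, rounded down to $\eta\mathbb Z$ and truncated to $[0,1]$. Define
$$H(t,\xi):=\inf\{\tau:\ f(t,\hat y(\xi-\tau))\le\tau\}.$$
Call $\tau$ *admissible* if it satisfies this inequality. Its left-hand side is increasing in $(t,\xi)$ and decreasing in $\tau$. Adding a constant to $t$, $\xi$ and $\tau$ preserves admissibility. Hence $H$ is topical on $\mathbb R^{n+1}$, and $|H(0)|\le R$.

If $H(t,\xi)<-\eta$, some $\tau<-\eta$ is admissible, and so $f(t,\hat y(\xi))<-\eta$. If $H(t,\xi)>\eta$, then $\eta$ is not admissible, and so $f(t,\hat y(\xi))>\eta$. Running the test at level $\hat y(\xi)$ is therefore an $L$-bit test for $H$. Let $\psi$ be given by Proposition 1 in dimension $n+1$, with range $2^L$.

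Now let $\operatorname{osc}(t)\le R$ and $\xi=t_1-\lambda y$, so that $\operatorname{osc}(t,\xi)\le2^L$. By (A.5), all values $f(t,y')$ with $y'\in[0,1]$ lie in $I:=[t_1-2R,\,t_1+2R]$. The infimum defining $H$ may thus be restricted to $I$. For $\tau\in I$ we have $\hat y(\xi-\tau)\in[y_-,y_+]$. Hence $f(t,y_-)$ is admissible, and every admissible $\tau\in I$ is at least $f(t,y_+)$. This gives
$$f(t,y_+)\le H(t,\xi)\le f(t,y_-),$$
and the error bound of Proposition 1 completes the proof. ∎

### A.6 Proofs of the limits

In both proofs we work in logarithmic coordinates and subtract from each node its value at $t=0$. Scalings then become identities. By (2.1), every node lies between $\min_it_i$ and $\max_it_i$.

**Proof of Proposition 6.** On the inputs of a test, all nodes lie in $[-2R,2R]$. A binary gate with $p>0$ has the form
$$\max(u+c,\,v+c')+p^{-1}\log\big(1+e^{-p|u+c-v-c'|}\big),$$
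where the second term is absent for $p=\infty$. The normalisation gives $\max(c,c')\in[-\log2,0]$. Gates with $p<0$ are symmetric.

Let $\ell:=L+\lceil\log_2(W+1)\rceil+3$. We evaluate each gate within $2^{-\ell}$. If $\min(c,c')<-(4R+\ell+2)$, the corresponding argument can be dropped. If $p>2^{\ell+1}$, the second term can be dropped. All remaining parameters have magnitude $2^{O(\ell)}$, and the formula is $2^{O(\ell)}$-Lipschitz in them. They can therefore be rounded to $O(\ell)$ digits, and the gate evaluated by a Boolean circuit of size $\ell^{O(1)}$. We truncate each result to $[-2R,2R]$.

By (2.1), the accumulated error is at most $2^{-L-3}$. Adding $\log\phi(\mathbf 1)$, rounded to the same accuracy, gives $f(t)$ with error less than $2^{-L}$. The sign of the result is the required test. ∎

The final proof uses the following published bound.

**Theorem 1 (Cavalar et al., 2025).** *Every circuit of binary AND and OR gates that decides whether a bipartite graph with $\nu$ vertices on each side has a perfect matching, given its adjacency matrix, has size at least $2^{\nu^{1/3-o(1)}}$.*

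**Proof of Proposition 7.** Since $g$ is positively homogeneous, $\rho=g$. We have $g(e^t)\le1$ exactly when the graph $\{ij:t_{ij}>0\}$ has no perfect matching. This gives tests of polynomial size.

Take a network of size $W$ with the stated accuracy, and let $t\in\{0,1\}^n$. All normalised nodes lie in $[0,1]$. The normalised output is at least $3/4$ if $t$ contains a perfect matching, and at most $1/4$ otherwise. Round down to a multiple of $1/(4W)$ after every gate. By (2.1), the output falls by at most $1/4$, so it is at least $1/2$ exactly when there is a perfect matching.

Encode each rounded value by its $4W$ threshold bits. A rounded gate is increasing in both arguments, so each of its output bits is an OR of at most $4W+1$ conjunctions of at most two input bits. This gives a monotone Boolean circuit of size $O(W^3)$ for perfect matching. Theorem 1 now yields $W\ge2^{n^{1/6-o(1)}}$. ∎
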